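# A Short Proof of Additive Approximation for Bounded Degree Survivable Network Design

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the MINIMUM BOUNDED-DEGREE STEINER NETWORK problem, one seeks a cheapest subgraph of an undirected graph that has $r_{uv}$ edge-disjoint paths between every pair $u,v$ and degree at most $B_v$ at every vertex $v$. Costs are nonnegative, and requirements and bounds are integers. For feasible instances, Lau and Singh found in polynomial time a solution of cost at most 2OPT with degree violation $3$ for Steiner forests and $6r_{max}+3$ in general, where $r_{max}$ is the largest requirement. Lau and Zhou unified these results with violation $3r_{max}$.

We give a short proof that cost 2OPT can be achieved with violation $2r_{max}+1$. This contains both theorems of Lau and Singh, and it improves the additive bound of Lau and Zhou when $r_{max}\ge 2$. The proof adds up one inequality for each set of a laminar family. A single parity argument replaces the usual case analysis on the number of children of a set.

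**Keywords:** Approximation Algorithms, Survivable Network Design, Bounded Degree, Iterative Relaxation.

## 1. INTRODUCTION

Iterative relaxation gives very simple algorithms for network design with degree bounds. The hard part is to show that these algorithms never get stuck. This is done by counting the tight constraints at a basic solution of a linear program, and for Steiner networks with additive degree guarantees the count has required many cases. This paper gives a short count.

An instance of the MINIMUM BOUNDED-DEGREE STEINER NETWORK problem consists of an undirected graph $G=(V,E)$ with edge costs $c_e\ge0$, nonnegative integer requirements $r_{uv}$, and nonnegative integer degree bounds $B_v$. The graph may have parallel edges but has no loops. A subgraph is a *Steiner network* if it joins each pair $u,v$ by $r_{uv}$ edge-disjoint paths. We assume that some Steiner network obeys all degree bounds, and we write OPT for the least cost of such a network. We also assume $r_{max}:=\max_{u,v}r_{uv}\ge1$. The case $r_{max}=1$ is the MINIMUM BOUNDED-DEGREE STEINER FOREST problem.

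**THEOREM 1.1.** *Given a feasible instance of the* MINIMUM BOUNDED-DEGREE STEINER NETWORK *problem, one can find in polynomial time a Steiner network $F$ of cost at most* 2OPT *with $d_F(v)\le B_v+2r_{max}+1$ for every vertex $v$.*

When $r_{max}=1$, we may delete edges on cycles and obtain the following.

**COROLLARY 1.2.** *Given a feasible instance of the* MINIMUM BOUNDED-DEGREE STEINER FOREST *problem, one can find in polynomial time a Steiner forest $F$ of cost at most* 2OPT *with $d_F(v)\le B_v+3$ for every vertex $v$.*

Corollary 1.2 is Theorem 1.1 of Lau and Singh [4] at full strength. Their extended abstract proves $B_v+4$ and leaves $B_v+3$ to the journal version. Our Theorem 1.1 also implies their Theorem 1.2, in which the violation is $6r_{max}+3$.

### 1.1 Techniques

We run the Steiner forest algorithm of [4] with a different threshold for dropping a degree constraint. The contribution is the analysis.

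In Jain's counting argument [2], and in its adaptations to degree-bounded Steiner networks, each set of a laminar family passes one or two spare tokens to its parent, according to its *co-requirement*. Maintaining this invariant takes separate arguments for sets with zero, one, two, three, and more children. Further cases arise from vertices with degree constraints. We make two changes.

First, we treat a set's complement and its children symmetrically. Their co-requirements satisfy a strict polygon inequality, which parity strengthens (Claim 2.5). This settles every set that owns no constrained vertex, whatever its number of children.

Second, a set passes up twice its co-requirement, capped at $r_{max}+1$. A child below the cap then pays in full for the edges that reach it from a constrained vertex. A child at the cap pays enough because its cut has value at most $r_{max}$. One estimate therefore handles the sets that own constrained vertices (Claim 2.7).

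These two steps already give violation $2r_{max}+3$. The last two units come from examining one configuration more closely (Claim 2.8). No step treats forests separately.

### 1.2 Related Work

Jain [2] introduced iterative rounding, co-requirements, and the use of their parity. Lau, Naor, Salavatipour and Singh [3] added the relaxation step and obtained cost 2OPT with degrees at most $2B_v+3$. Louis and Vishnoi [6] improved this to $2B_v+2$.

From Lau and Singh [4] we take the algorithm, the co-requirement of a heavy edge, and the observation that a tight cut absorbs at most $r_{max}$ of the fractional degree of a vertex. We also take their initial token assignment, in the form used in [6].

The closest earlier work is that of Lau and Zhou [5]. They simplified [4] by showing that one algorithm of this form serves for all requirements, with degrees at most $\min\{B_v+3r_{max},\,2B_v+2\}$. Their analysis remains within Jain's inductive scheme.

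Without degree bounds, short proofs of Jain's theorem were given by Nagarajan, Ravi and Singh [7] and by Chekuri and Rukkanchanunt [1]. Claim 2.5 builds on their idea that linear independence makes a certain integer positive. If there are no heavy edges and no degree constraints, the case $A=V\setminus S$ of that claim is essentially their local inequality. Applying the inequality to the other sides as well is what allows us to cap the count.

## 2. MINIMUM BOUNDED DEGREE STEINER NETWORK

### 2.1 Background

Write $r=r_{max}$. The algorithm maintains a set $F$ of chosen edges, a set $E$ of undecided edges, and a set $W$ of vertices with residual integer degree bounds $b_v$. For $S\subseteq V$, let $\delta(S)$ be the set of edges of $E$ with exactly one end in $S$. Let $d(S)$ be its size and $\chi_S\in\mathbb R^E$ its characteristic vector. Define $d_F(S)$ likewise for $F$. For a vector $y$ and an edge set $J$, put $y(J)=\sum_{e\in J}y_e$.

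The residual requirement of $S$ is
$$f(S)=\max_{u\in S,\,v\notin S}r_{uv}-d_F(S),$$
where an empty maximum is $0$. This function is integer valued and at most $r$. It is also *weakly supermodular* [2]: for all $S,R\subseteq V$, the inequality $f(S)+f(R)\le f(X)+f(Y)$ holds for at least one of the pairs
$$(X,Y)=(S\cap R,\ S\cup R),\qquad (X,Y)=(S\setminus R,\ R\setminus S).$$

We use the standard relaxation.

$$
\begin{array}{llll}
\text{(LP)} & \text{minimize} & \sum_{e\in E}c_ex_e & \\
& \text{subject to} & x(\delta(S))\ge f(S) & \forall\, S\subseteq V\\
& & x(\delta(v))\le b_v & \forall\, v\in W\\
& & 0\le x_e\le 1 & \forall\, e\in E
\end{array}
$$

Its constraints can be separated by maximum flow computations, so a basic optimal solution can be found in polynomial time [2].

A set $S$ is *tight* if $x(\delta(S))=f(S)$. Two sets *overlap* if they meet and neither contains the other. A family without overlapping sets is *laminar*. The following uncrossing lemma [2, 3] is common to all the proofs discussed above, and we include its proof for completeness.

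**LEMMA 2.1.** *Let $x$ be a basic feasible solution of (LP) with $0<x_e<1$ for all $e\in E$. There are a laminar family $\mathcal L$ of tight sets and a set $T\subseteq W$ of vertices with $x(\delta(v))=b_v$ such that the vectors $\chi_S$ $(S\in\mathcal L)$ and $\chi_v$ $(v\in T)$ form a basis of $\mathbb R^E$. In particular, $|E|=|\mathcal L|+|T|$.*

PROOF. Let $\mathcal M$ be a maximal laminar family of tight sets. Suppose that some tight set $S$ has $\chi_S$ outside the span of the vectors of $\mathcal M$, and choose $S$ to overlap as few members of $\mathcal M$ as possible. By maximality, $S$ overlaps some $R\in\mathcal M$.

Take the pair $(X,Y)$ given by weak supermodularity. We have $\chi_S+\chi_R\ge\chi_X+\chi_Y$ in every coordinate, so
$$f(S)+f(R)=x(\delta(S))+x(\delta(R))\ge x(\delta(X))+x(\delta(Y))\ge f(X)+f(Y)\ge f(S)+f(R).$$
Thus $X$ and $Y$ are tight, and $\chi_S+\chi_R=\chi_X+\chi_Y$ because $x>0$. Hence $\chi_X$ or $\chi_Y$ is outside the span.

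A member of $\mathcal M$ that does not overlap $S$ either contains $S\cup R$ or lies in one of the four regions determined by $S$ and $R$. So it overlaps neither $X$ nor $Y$. The set $R$ also overlaps neither. This contradicts the choice of $S$.

Now choose $\mathcal L\subseteq\mathcal M$ to give a basis of the span. Since $x$ is basic, tight degree constraints extend it to a basis of $\mathbb R^E$. □

### 2.2 Iterative Algorithm

> **Minimum Bounded Degree Steiner Network**
>
> 1. Set $F\leftarrow\emptyset$, $W\leftarrow V$, and $b_v\leftarrow B_v$ for all $v$.
> 2. While $E\neq\emptyset$, compute a basic optimal solution $x$ of (LP) and perform one of the following steps.
>
>    (a) *Deleting an edge:* Remove from $E$ an edge with $x_e=0$.
>
>    (b) *Picking an edge:* Take an edge with $x_e=1$, or an edge with $x_e\ge\frac12$ and no end in $W$. Move it from $E$ to $F$, and subtract $1$ from $b_v$ for each of its ends $v\in W$.
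>
>    (c) *Dropping a constraint:* Remove from $W$ a vertex with $d(v)\le b_v+2r+1$.
> 3. Return $F$.

**Figure 1: The iterative algorithm.**

Everything rests on the next lemma.

**LEMMA 2.2.** *If $E\ne\emptyset$ and $x$ is a basic feasible solution of (LP), then one of Steps 2a, 2b and 2c applies.*

PROOF OF THEOREM 1.1. After each step, the restriction of $x$ to the remaining edges is feasible for the new linear program. By Lemma 2.2, each iteration reduces $|E|+|W|$. The algorithm therefore stops in polynomial time with $E=\emptyset$. Feasibility then means that $f\le0$, so $F$ is a Steiner network by Menger's theorem.

Every picked edge has $x_e\ge\frac12$. Hence $c(F)$ plus twice the optimum of (LP) never increases, and the final cost is at most 2OPT.

While $v\in W$, we have $d_F(v)+b_v=B_v$ and $b_v\ge0$. If $v$ leaves $W$, then at that moment $d_F(v)+d(v)\le B_v+2r+1$, and the left side never increases. □

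### 2.3 A Counting Argument

We prove Lemma 2.2 by contradiction. Call an edge *heavy* if $x_e\ge\frac12$, and *light* otherwise. If no step applies, then $0<x_e<1$ for all $e$, every heavy edge has an end in $W$, and every $v\in W$ satisfies
$$D(v):=\sum_{e\in\delta(v)}(1-x_e)\ \ge\ d(v)-b_v\ \ge\ 2r+2. \tag{1}$$

Take $\mathcal L$ and $T$ from Lemma 2.1. Note that $V\notin\mathcal L$, since $\chi_V=0$. The *children* of a set $S\in\mathcal L\cup\{V\}$ are the maximal members of $\mathcal L$ properly contained in $S$. The set $S$ *owns* those of its vertices that lie in no child. Let $t(S)$ be the number of vertices of $T$ that it owns.

**Token assignment scheme:** A light edge gives one token to each end. A heavy edge gives two tokens to one end, chosen outside $W$ if possible. Put $m_e=1$ for light edges and $m_e=2$ for heavy edges. Then every vertex $u\notin W$ holds exactly $m(\delta(u))$ tokens.

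**Co-requirement:** Define
$$\mu_e=m_e-2x_e,\qquad q(A)=\mu(\delta(A))=m(\delta(A))-2x(\delta(A)).$$
Thus $q$ is twice the co-requirement of [4]. We have $0<\mu_e\le1$ and $\mu_e<m_e$. If $\chi_A$ is one of the basis vectors, then $\delta(A)\neq\emptyset$ and $x(\delta(A))$ is an integer. In that case $q(A)$ is a positive integer with the same parity as $m(\delta(A))$.

Call $R\in\mathcal L$ *big* if $q(R)\ge r+1$, and *small* otherwise. The number of tokens that $R$ passes to its parent is
$$g(R)=\min\{q(R),\,r+1\}.$$
The number collected by $S\in\mathcal L\cup\{V\}$ is the integer
$$\Phi(S)=(\text{tokens at vertices owned by }S)+\sum_{R\text{ child of }S}g(R).$$

**LEMMA 2.3.** *We have $\Phi(S)\ge g(S)+2+2t(S)$ for every $S\in\mathcal L$, and $\Phi(V)>2t(V)$.*

When these inequalities are added, the terms $g(\cdot)$ cancel and leave $2|E|>2|\mathcal L|+2|T|$. This contradicts Lemma 2.1. So Lemma 2.3 implies Lemma 2.2.

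PROOF OF LEMMA 2.3. We begin with the polygon inequality. Suppose that $S\in\mathcal L$ owns no vertex of $W\setminus T$. The *sides* of $S$ are $V\setminus S$, the children of $S$, and the singletons $\{v\}$ with $v\in T$ owned by $S$. The vertices that lie in no side are *free*. They are owned by $S$ and lie outside $W$. Let $\tau$ be the number of tokens they hold.

The vectors of the sides are distinct members of the basis. Therefore:

$$\text{the cut of a side is never the disjoint union of the cuts of the other sides.} \tag{2}$$

For later use, we record what the tokens and sides pay for.

**OBSERVATION 2.4.** *Let $\mathcal A$ be a collection of sides. Let $J$ be a set of edges, each of which leaves a member of $\mathcal A$ or has a free end. Then*
$$\mu(J)\le\tau+\sum_{A\in\mathcal A}q(A).$$
*If equality holds, then $J$ is the disjoint union of the cuts $\delta(A)$, $A\in\mathcal A$.*

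Indeed, on the right an edge contributes $\mu_e>0$ for each member of $\mathcal A$ that it leaves, and $m_e>\mu_e$ for each free end.

**CLAIM 2.5.** *If $S\in\mathcal L$ owns no vertex of $W\setminus T$, then every side $A$ of $S$ satisfies*
$$q(A)+2\ \le\ \tau+\sum_{\text{sides }A'\ne A}q(A').$$

PROOF. Let $\Delta=\tau+\sum_{A'\ne A}q(A')-q(A)$. Observation 2.4 with $J=\delta(A)$, together with (2), gives $\Delta>0$.

The sides and the free singletons partition $V$. Modulo $2$, the integer $\Delta$ equals the sum of $m(\delta(P))$ over all parts $P$. This sum counts each edge between different parts twice. So $\Delta$ is even, and $\Delta\ge2$. □

**CLAIM 2.6.** *If $S\in\mathcal L$ owns no vertex of $W$, then $\Phi(S)\ge g(S)+2$.*

PROOF. If $S$ has no big child, Claim 2.5 with $A=V\setminus S$ gives $\Phi(S)\ge q(S)+2\ge g(S)+2$.

If $S$ has a big child $R$, add the inequalities of Claim 2.5 for $A=V\setminus S$ and $A=R$. This gives $\tau+\sum_{R'}q(R')\ge2$, where $R'$ ranges over the other children. Since the cap $r+1$ is at least $2$, we also have $\tau+\sum_{R'}g(R')\ge2$. Hence $\Phi(S)\ge(r+1)+2\ge g(S)+2$. □

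Now suppose that $S\in\mathcal L\cup\{V\}$ owns a vertex of $W$, and let $U$ be the set of all vertices of $W$ that it owns. Let $\ell$ be the number of ends of light edges in $U$, and let $k$ be the number of big children of $S$. Write
$$\Phi(S)=\ell+p+(r+1)k. \tag{3}$$
Thus $p$ is the sum of $q(R)$ over the small children, plus all tokens at owned vertices other than the $\ell$ tokens just counted.

An edge with an end in $U$ is *far* if its other end lies outside $S$ or in a big child. Otherwise it is *near*. The far edges lie in $k+1$ cuts, each of value at most $r$, so
$$x(\text{far edges})\le r(k+1). \tag{4}$$

**CLAIM 2.7.** $\Phi(S)>\sum_{v\in U}D(v)-r$.

PROOF. The sum $2\sum_{v\in U}D(v)$ has a term $2-2x_e$ for each end in $U$ of each edge $e$. For a light edge this term is less than $2$. For a heavy edge it equals $\mu_e\le1$.

By (4), at most $2r(k+1)$ far edges are heavy. The heavy near edges contribute at most $p$: those entering a small child $R$ contribute at most $q(R)$, and one with both ends owned by $S$ contributes at most its two tokens. Hence
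$$2\sum_{v\in U}D(v)\ \le\ 2\ell+p+2r(k+1)\ =\ 2\Phi(S)+2r-(p+2k).$$
If $\ell>0$, the inequality is strict. If $\ell=0$, then $p+2k>0$, because the left side exceeds $2r$ by (1). In both cases the claim follows. □

By (1) and the integrality of $\Phi(S)$, Claim 2.7 gives
$$\Phi(S)\ \ge\ (2r+2)|U|-r+1\ \ge\ r+3+4(|U|-1). \tag{5}$$

For $S=V$, this exceeds $2|U|\ge2t(V)$, as required. If instead $V$ owns no vertex of $W$, then $\Phi(V)>0=2t(V)$, since $V$ either has a child or holds all the tokens.

For $S\in\mathcal L$, it suffices to have $\Phi(S)\ge r+3+2t(S)$. This follows from (5) unless $|U|=t(S)=1$. The next claim handles that configuration.

**CLAIM 2.8.** *If $S\in\mathcal L$ and $U=\{v\}$ with $v\in T$, then $\Phi(S)\ge r+5$.*

PROOF. Let $\alpha$ and $\beta$ be the total $\mu$-weights of the far and near edges, respectively. Then $q(v)=\alpha+\beta$, and (1) gives
$$4r+4\le 2D(v)=\ell+\alpha+\beta. \tag{6}$$
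Observation 2.4, applied to the small children and the near edges, gives $\beta\le p$.

*Case 1: no far edge is light.* By (4), $\alpha\le2r(k+1)$. If equality holds, the far edges make up all of $\delta(S)$ and all of the cuts of the big children. If $\beta=p$, the near edges form the disjoint union of the cuts of the small children. By (2), these cannot both happen. So (6) gives
$$\ell+p+2rk>2r+4.$$
Moreover $\ell+p+2k\ge4$. This is clear if $k\ge2$, and it follows from the last display if $k\le1$. Adding the two inequalities and using (3), we get $2\Phi(S)>2r+8$, as required.

*Case 2: some far edge is light.* By (4), at most $2r(k+1)-1$ far edges are heavy. Light edges have $\mu_e<1$, so $\alpha<\ell+2r(k+1)-1$. Substituting into (6) and using (3), we get
$$2\Phi(S)>2r+5+(2p+2k-\beta).$$
We are done if $2p+2k-\beta\ge3$. Since $\beta\le p$, this holds whenever $p+2k\ge3$. Two possibilities remain.

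* **$k=0$ and $p\le2$.** Claim 2.5, applied to $\{v\}$ and to $V\setminus S$, gives $|q(v)-q(S)|+2\le p$. So $p=2$ and $q(S)=q(v)$. The far edges are exactly $\delta(S)\cap\delta(v)$. Hence $\delta(S)\setminus\delta(v)$ and $\delta(v)\setminus\delta(S)$ both have $\mu$-weight $\beta$. Observation 2.4, applied to their union and the children of $S$, gives $2\beta\le p=2$. Thus $2p+2k-\beta\ge3$.

* **$k=1$ and $p=0$.** All edges at $v$ are far, so $\delta(v)\subseteq\delta(S)\cup\delta(R)$, where $R$ is the only child. By (2), $b_v=x(\delta(v))<x(\delta(S))+x(\delta(R))\le2r$. Since $v$ has a light edge, it has at most $2b_v-1$ heavy edges. By (1),
$$\ell\ge(b_v+2r+2)-(2b_v-1)=2r+3-b_v\ge4.$$
Thus $\Phi(S)=\ell+r+1\ge r+5$. □

This proves Lemma 2.3, and with it Lemma 2.2 and Theorem 1.1. □

**Remark:** Claim 2.8 is not needed for the Steiner network theorem of [4]. If Step 2c uses the threshold $b_v+2r+3$, then (1) becomes $D(v)\ge2r+4$. Claim 2.7 then gives
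$$\Phi(S)\ge(2r+4)|U|-r+1\ge r+3+2|U|$$
for every nonempty $U$. So Claims 2.5–2.7 suffice for violation $2r_{max}+3$.

## Concluding Remarks

The proof compares $F$ only with the initial linear program, so it applies whenever that program is feasible. Relative to this program, a violation of $2$ is sometimes necessary for Steiner forests [3], and a violation of $r_{max}/2$ is sometimes necessary for Steiner networks [4]. A gap remains between these bounds and $2r_{max}+1$. The algorithm of Lau and Zhou [5] also guarantees degree at most $2B_v+2$, which is better than our bound when $B_v<2r_{max}-1$. We do not claim that guarantee for the algorithm in Figure 1.

## 3. REFERENCES

[1] C. Chekuri and T. Rukkanchanunt, *A note on the survivable network design problem*, arXiv:1608.02515, 2016.

[2] K. Jain, *A factor 2 approximation algorithm for the generalized Steiner network problem*, Combinatorica, 21(1):39–60, 2001.

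[3] L.C. Lau, J. Naor, M.R. Salavatipour and M. Singh, *Survivable network design with degree or order constraints*, in Proceedings of the 39th ACM Symposium on Theory of Computing (STOC), 651–660, 2007.

[4] L.C. Lau and M. Singh, *Additive approximation for bounded degree survivable network design*, in Proceedings of the 40th ACM Symposium on Theory of Computing (STOC), 759–768, 2008. Journal version: SIAM Journal on Computing, 42(6):2217–2242, 2013.

[5] L.C. Lau and H. Zhou, *A unified algorithm for degree bounded survivable network design*, Mathematical Programming, Series B, 2015, doi:10.1007/s10107-015-0858-5.

[6] A. Louis and N.K. Vishnoi, *Improved algorithm for degree bounded survivable network design problem*, arXiv:0911.4544, 2009.

[7] V. Nagarajan, R. Ravi and M. Singh, *Simpler analysis of LP extreme points for traveling salesman and survivable network design problems*, Operations Research Letters, 38(3):156–160, 2010.
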